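# The Memory Cost of Testing Conditional Independence with Kernel Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many observations are needed to test conditional independence with $M$ bits of memory and $R$ passes over the data. The tested variables are arbitrary, the confounder takes $k$ values with an arbitrary law, and dependence is measured through mean embeddings. The answer depends on the resources only through $W=RM$. At fixed separation it is $k/W^{1/6}+k^{6/7}$. In general there are three regimes, in which it decreases like $W^{-1/2}$, $W^{-1/8}$ and $W^{-1/6}$. The rate is attained by a test that evaluates embeddings at finitely many random locations, uses no regression, and is valid at every sample size. The lower bound holds for all algorithms. We also obtain the full tradeoff for a continuous confounder with Hölder conditional laws.

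## 1 Introduction

Given independent copies of a triple $(X,Y,Z)$, we study the resources needed to decide between

$$H_0:\ X\perp Y\mid Z\qquad\text{and}\qquad H_1:\ X\not\perp Y\mid Z .$$

Algorithms for causal discovery and variable selection make this decision many times, so the cost of a conditional independence (CI) test matters along with its power. When $Z$ is continuous, a valid test with nontrivial power requires assumptions (Shah and Peters, 2020). When $Z$ takes $k$ values none are needed, but $k$ is often huge: $d$ binary confounders give $k=2^d$.

For two-sample and independence testing, cheap tests are obtained by evaluating analytic kernel embeddings at a few locations (Chwialkowski et al., 2015; Jitkrittum et al., 2017; Scetbon and Varoquaux, 2019). Such a test reads the data once and keeps a few running sums. Scetbon, Meunier and Romano (2022) carried the idea over to CI. Their test, however, fits kernel regressions on $r\gg\sqrt n$ stored observations, and they report that lowering $r$ increases the type-I error. This raises two questions. Can a valid CI test work with a few running sums? If so, how much power must it give up, and could a different use of the same memory do better?

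In this paper we answer both questions. Let $Z$ take $k$ values, and let the alternatives be at distance $\varepsilon$ from CI in the $\ell^1$ criterion of Section 3.1. For binary $X$ and $Y$, this criterion is equivalent to total variation. Up to logarithmic factors, the optimal sample size is the larger of its value without memory constraints and the following quantity.

| Passes × memory | Sample size |
|---|---|
| $W\le\varepsilon^{-8/3}$ | $k/(\varepsilon^{2}W^{1/2})$ |
| $\varepsilon^{-8/3}\le W\le\varepsilon^{-8}$ | $k/(\varepsilon W^{1/8})$ |
| $W\ge\varepsilon^{-8}$ | $k/(\varepsilon^{4/3}W^{1/6})$ |

A finite-location test attains these rates, and no algorithm improves on them (Theorem 4.1). In particular, a test with the unconstrained optimal sample size $n$ needs $W$ of order $\min(n,k)$, up to logarithms. For a continuous confounder with Hölder conditional laws, memory is more useful: the exponents are $1/2$ and $1$ (Theorem 4.4).

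### 1.1 Related Work

The kernel tests of Zhang et al. (2011), Strobl et al. (2019) and Scetbon et al. (2022) rely on regressions on $Z$, and He et al. (2025) trace type-I error inflation to these regressions. Sequential tests (He and Sutherland, 2026) and tests running in nearly linear time (Kang et al., 2026) address other aspects of the cost. We know of no earlier result on the optimal memory of a CI test.

Without memory constraints, Canonne et al. (2018) showed that for binary $X,Y$ the sample complexity in total variation is of order $\sqrt k/\varepsilon^2+\min(k^{7/8}/\varepsilon,\,k^{6/7}/\varepsilon^{8/7})$. Neykov et al. (2021) treated continuous confounders by binning, and Kim et al. (2022) studied calibration by local permutations. We take two ideas from Canonne et al.: four observations in a stratum reveal squared dependence, and hard instances match three moments and hide among heavier strata. The second device goes back to Batu et al. (2000). Their rate is the case $W=\infty$ of ours.

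Memory constraints have been studied for uniformity testing on $k$ points. In one pass, about $\min\{k/(\varepsilon^2\sqrt M),k/(\varepsilon^4M)\}$ observations suffice, down to the unconstrained rate (Diakonikolas et al., 2019; Canonne and Yang, 2024). Li and Lyu (2025) proved the multi-pass lower bound $k/(\varepsilon^2W)$ up to logarithms. It transfers to CI, and is the best earlier memory lower bound we know for our problem. At fixed $\varepsilon$, we replace $k/W$ by the sharp $k/W^{1/6}$.

Like Dinur (2020) and Li and Lyu (2025), we reduce streaming to problems between two parties. Our two-party inequality is an $L^2$ relative of the information inequality of Hadar et al. (2019), and uses the prefix and suffix conditioning familiar from information complexity. It gains a factor for sparse inputs, which the exponents $1/8$ and $1/6$ require. Our upper bound uses two standard tools: subsampling at several scales (Indyk and Woodruff, 2005), and spreading effort over geometric scales (Levin, 1987).

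## 2 Background and Notations

**Distance between mean embeddings.** The variables $X$ and $Y$ take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$. We fix a law $\Gamma$ on a set of locations $t$, and jointly measurable features $\varphi_t:\mathcal X\to[0,1]$ and $\psi_t:\mathcal Y\to[0,1]$. The mean embedding of a law on $\mathcal X\times\mathcal Y$ is the function $t\mapsto\mathbb E[\varphi_t(X)\psi_t(Y)]$. We compare embeddings in $L^2(\Gamma)$. The main example is $t=(t^{(1)},t^{(2)})$, $\varphi_t=K_{\mathcal X}(t^{(1)},\cdot)$ and $\psi_t=K_{\mathcal Y}(t^{(2)},\cdot)$, with Gaussian kernels on Euclidean spaces.

**Streaming tests.** An *$(R,M)$-test* reads $n$ i.i.d. observations $R$ times, in the same order. Between observations it keeps a state of $M$ bits. The next state is any measurable function of the current state, the current observation, its index, the pass number and a read-only random seed. The decision is a function of the final state and the seed. Computation is unrestricted, and we put $W=RM$.

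The seed is not charged to the memory. On finite alphabets this is immaterial, since it can be replaced by logarithmically many stored bits with a small change in the error probabilities (Newman, 1991).

Positive constants $c,C$ may change from line to line. They may depend on the features, $\Gamma$ and the level. For a continuous confounder they may also depend on the dimension, the smoothness and the density bounds.

## 3 A Finite-Location Streaming Test

We first define the dependence criterion. We then build a statistic for one value of $Z$ and one location. Finally we explain which values to monitor, and give the level and power of the resulting test.

### 3.1 Conditional Independence Criterion

For $p\in[1,2]$, define

$$\Delta(z,t)=\operatorname{Cov}\big(\varphi_t(X),\psi_t(Y)\mid Z=z\big),\qquad \gamma(z)=\|\Delta(z,\cdot)\|_{L^2(\Gamma)},\qquad D_p(P)=\big(\mathbb E\,\gamma(Z)^p\big)^{1/p}.$$

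Thus $\gamma(z)\le1$ is the distance between the embeddings of $P_{XY|z}$ and $P_{X|z}\otimes P_{Y|z}$, in the spirit of Park and Muandet (2020). Scetbon et al. (2022) average $\Delta(Z,t)$ against a kernel in $Z$ before taking a norm. In $D_p$, dependence at different values of $Z$ cannot cancel.

**Proposition 3.1.** *For Gaussian kernels and absolutely continuous $\Gamma$, we have $D_p(P)=0$ if and only if $X\perp Y\mid Z$. For fixed $P$, this remains true almost surely when $\Gamma$ is replaced by the empirical law of finitely many draws from it.*

*Proof.* The product kernel is characteristic and analytic. Whenever $P_{XY|z}$ is not a product, $\Delta(z,\cdot)$ is therefore a nonzero analytic function, and so is nonzero almost everywhere (Chwialkowski et al., 2015). Both claims follow from Fubini's theorem. ∎

On finite alphabets, we can take for $\varphi_t,\psi_t$ the indicators of independent uniformly random subsets. Then $\gamma(z)=\frac14\|P_{XY|z}-P_{X|z}\otimes P_{Y|z}\|_2$. For fixed alphabets, $D_1$ is equivalent to the total variation distance to CI.

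The lower bounds only require that the features are not trivial.

**Assumption 3.2.** There are points $x_\pm,y_\pm$ such that

$$c_0:=\tfrac14\big\|(\varphi_t(x_+)-\varphi_t(x_-))(\psi_t(y_+)-\psi_t(y_-))\big\|_{L^2(\Gamma)}>0 .$$

Until Section 4.3, $Z$ takes values in $\{1,\dots,k\}$. We call these values *strata* and write $w_z=P(Z=z)$.

### 3.2 A First Statistic at a Single Location

Fix a stratum $z$ and a location $t$. Replace each observation in the stratum by two bits $U,V$. Given the observation, they are independent and equal $1$ with probabilities $(1+2\varphi_t(X))/4$ and $(1+2\psi_t(Y))/4$. Two observations give a *score*

$$\xi=(U-U')(V-V')\in\{-1,0,1\},\qquad \mathbb E\xi=\Delta(z,t)/2,\qquad \mathbb P(\xi\ne0)\ge 9/64 .$$

Group the observations of the stratum into consecutive quadruples, and let $m$ be the number of complete ones. Let $G$ be the sum of the scores of their first pairs, and $G'$ the sum for their second pairs. The *vote* of the stratum is

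$$S=\operatorname{sign}(G)\operatorname{sign}(G'),\qquad \operatorname{sign}(0)=0 .$$

**Proposition 3.3.** *Under $H_0$, the scores and the vote are symmetric. Under any law, with $u=\Delta(z,t)^2$,*

$$\mathbb E[S\mid m]\ge c\min(1,mu).$$

*If the number of observations is Poisson with mean $x$, then $\mathbb E\min(1,mu)$ is at least $cx^4u$ for $x\le1$, and at least $c\min(1,xu)$ for $x\ge1$.*

*Proof.* Under $H_0$, the difference $U-U'$ is symmetric and independent of $V-V'$. This gives the first claim.

In general $\mathbb E[S\mid m]=(\mathbb E[\operatorname{sign}G\mid m])^2$. Condition on the number $m'\ge1$ of nonzero scores in $G$. These scores are independent signs whose mean $\beta$ satisfies $|\beta|\ge\sqrt u/2$. With $j=\lfloor(m'-1)/2\rfloor$, the expected sign of their sum is

$$(2j+1)\binom{2j}{j}4^{-j}\int_0^\beta(1-v^2)^j\,dv .$$

It has the sign of $\beta$ and modulus at least $c\min(1,|\beta|\sqrt{m'})$. Since $m'\ge cm$ with probability at least $c$, the second claim follows.

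For the last claim, the Poisson count equals $4$ with probability at least $cx^4$ when $x\le1$. It is at least $\max(4,x/2)$ with probability at least $c$ when $x\ge1$. ∎

### 3.3 Choice of the Locations

The test has one parameter $J\ge1$. We use $R\le k$ passes and put $\ell=\lceil\log_2(4nk)\rceil$. The seed assigns to the observations the arrival times of a Poisson process of rate one. We use the time window $[0,n_0]$, where $n_0$ is the power of two in $(n/4,n/2]$.

There is one *run* for each pair of powers of two $1\le T_0\le T\le n_0$. All runs proceed in parallel. A run cuts the window into epochs of length $T$ and does the following in each epoch, with fresh randomness.

1. Each stratum is selected independently with probability $q=\min(1,J/\bar k)$, where $\bar k=\min(T_0,k)$. It receives its own location $t\sim\Gamma$ and a uniformly random pass.
2. A selected stratum is *admitted* if it occurs in the first $T_0$ time units of the epoch.
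3. During its pass, we compute $m,G,G'$ from all its observations in the epoch.

The expected number of strata admitted in an epoch is at most $q\bar k\le J$. The test stops and accepts $H_0$ if the window contains more than $n$ arrivals, or if a run ever has to hold more than $C(J/R+\ell)$ strata. By Chernoff's inequality and a union bound over runs, epochs and passes, this has probability at most $0.02$ once $n$ exceeds a constant.

### 3.4 Level and Power

**Statistical test at level $\alpha$.** Reject $H_0$ if one of the following holds.

- **(i)** In some run with $T=n_0$, the sum of the votes exceeds $\sqrt{2K\log(2\ell/\alpha)}$, where $K$ is the number of nonzero votes.
- **(ii)** At the end of some epoch of some run, an admitted stratum has $|G|>\sqrt{2m\log(4n\ell^2/\alpha)}$.

**Proposition 3.4.** *For every $n$ and every law satisfying $H_0$, the test rejects with probability at most $\alpha$.*

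*Proof.* Condition on the arrival times, the values of $Z$, the selections, the passes and the locations. These determine whether the test stops early. If it does not, the scores within a run are independent and symmetric. Given $K$, the sum of the votes has exactly the law of a sum of $K$ independent uniform signs.

Rule (i) makes at most $\ell$ comparisons, and rule (ii) makes at most $n\ell^2$ with $m\ge1$. By Hoeffding's inequality, each rule rejects with probability at most $\alpha/2$. ∎

To state the power, we separate rare strata from frequent ones. Let

$$\sigma=\sum_{z:\,n_0w_z<1}w_z\gamma(z),\qquad \omega=\sum_{z:\,n_0w_z\ge1}w_z\gamma(z)^2,\qquad \bar n=\min(n,k).$$

**Proposition 3.5.** *The test rejects with probability at least $0.9$ if*

$$(n\sigma)^4\ge \frac{C\ell\,k^3\,\bar n}{\sqrt{\min(J,\bar n)}}\qquad\text{or}\qquad n\omega\ge\frac{C\ell^3k}{\sqrt{\min(J,k)}} .$$

The proof is given in Appendix A.1.

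**Total complexity.** An admitted stratum needs its label, three counters and at most six pending bits. There are at most $\ell^2$ runs, so the memory is $O(\ell^3(J/R+\ell))$ bits. In each pass, an observation triggers $O(\ell^2)$ feature evaluations and dictionary operations. The test does not need to know the separation, $p$ or the law of $Z$.

## 4 Optimality

Let $n^*$ be the least $n$ for which some $(R,M)$-test has both of the following properties. It rejects with probability at most $0.1$ under every null law, and with probability at least $0.9$ whenever $D_p(P)\ge\varepsilon$.

### 4.1 The Tradeoff Between Samples, Memory and Passes

Put $L=\log(k/\varepsilon)$ and

$$N_W=\frac{k}{\varepsilon^2W^{1/2}}+\min\Big\{\frac{k}{\varepsilon^pW^{1/8}},\ \frac{k}{\varepsilon^{4p/3}W^{1/6}}\Big\},\qquad 
N_\infty=\frac{\sqrt k}{\varepsilon^2}+\min\Big\{\frac{k^{7/8}}{\varepsilon^p},\ \frac{k^{6/7}}{\varepsilon^{8p/7}}\Big\}.$$

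**Theorem 4.1.** *Under Assumption 3.2, there are $\varepsilon_0,c,C>0$ such that, for all $k\ge2$, $p\in[1,2]$, $0<\varepsilon\le\varepsilon_0$, $R\ge1$ and $M\ge CL^4$,*

$$cL^{-6}\,(N_W+N_\infty)\ \le\ n^*\ \le\ CL^{5}\,(N_W+N_\infty).$$

*The upper bound is attained by the test of Section 3.*

The proof is given in Appendix A.4. The choice of $p$ matters here. For $p=2$, the first term of $N_W$ is dominated by the second, so the regime $W^{-1/2}$ disappears.

### 4.2 A Lower Bound for All Streaming Tests

Call $g(A,B)$ *degenerate* if $\mathbb E[g\mid A]=\mathbb E[g\mid B]=0$. The next result limits what two parties can learn about a sum of degenerate terms by exchanging a short transcript. Its proof is in Appendix A.2.

**Proposition 4.2.** *Let $A=(A_j)_{j\le m}$ and $B=(B_j)_{j\le m}$ be two independent i.i.d. samples. Let $\Pi$ be a function of $(A,B)$ with at most $e^H$ values, whose level sets are rectangles $\{A\in\mathcal S,B\in\mathcal T\}$. Suppose that $\mathbb P(A_1\in\mathcal A)=\mathbb P(B_1\in\mathcal B)=\delta>0$. If $g\in L^2$ is degenerate and $|g'|\le\tau(\mathbf 1_{\mathcal A\times\mathcal B}+\sqrt\delta)$, then*

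$$\Big\|\mathbb E\Big[\sum_{j}g(A_j,B_j)\,\Big|\,\Pi\Big]\Big\|_2\le C\tau\sqrt{\delta H}+\sqrt m\,\|g-g'\|_2 .$$

We apply it to the following experiment. Each of $k$ strata independently draws a finite measure $\nu$ on a mark space $\Omega$ from a prior. It then emits a Poisson process on $[0,1]\times\Omega$ with intensity $\mathrm{Leb}\otimes\nu$. One more stratum, with a fixed intensity, may be present. An $(R,M)$-test reads the strata and marks of the first $n$ points in time order. Let $F$ be its indicator of rejection, with $F=0$ if there are fewer than $n$ points.

We compare two finitely supported priors $\pi_0,\pi_1$. Both give probability at least $\rho$ to one measure $\nu_*$, called the *mask*. All measures in their supports have bounded densities with respect to $\nu_*$.

For an interval $I$ with halves $I^-,I^+$, define the following functions of the process of one stratum:

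$$\mathcal L_\nu^I=e^{|I|(\nu_*(\Omega)-\nu(\Omega))}\prod_{\text{points in }I}\frac{d\nu}{d\nu_*}(\text{mark}),\qquad h_I=\int\mathcal L^I_\nu\,d(\pi_1-\pi_0)(\nu),\qquad g_I=h_I-h_{I^-}-h_{I^+}.$$

Norms are taken under the mask. Put $\delta_b=1-e^{-b\nu_*(\Omega)/2}$ and $W'=R(M+\log_2(n+1))$.

**Proposition 4.3.** *Let $b_*\le1$ be a power of two. Suppose that for each dyadic interval $I$ of length $b>b_*$, there is $g_I'$ with $\|g_I-g'_I\|_2\le e_b$ and*

$$|g_I'|\le\tau_b\big(\mathbf 1\{\text{both halves of }I\text{ contain a point}\}+\sqrt{\delta_b}\big).$$

*Then, with the sum running over powers of two,*

$$|\mathbb E_{\pi_1}F-\mathbb E_{\pi_0}F|\le\sum_{b_*<b\le1}\Big(\frac{C\tau_b}{\rho}\sqrt{\frac{\delta_bW'}{b}}+e_b\sqrt{\frac{k}{\rho b}}\Big)+\|h_{[0,b_*]}\|_2\sqrt{\frac{k}{\rho b_*}} .$$

The proof is given in Appendix A.3. It expresses the difference between the priors as a statistic of the masked strata alone. Their observations are independent over time, so Proposition 4.2 applies to each dyadic interval. The choice $b_*=1$ gives a bound that does not involve the memory.

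### 4.3 Continuous Confounders

Now let $Z\in[0,1]^d$ have an unknown density with values in $[1/C_Z,C_Z]$, and let $0<s\le1$. We restrict both hypotheses to laws with the following property. For every $t$, the conditional means of $\varphi_t(X)$, $\psi_t(Y)$ and $\varphi_t(X)\psi_t(Y)$ satisfy $|f(z)-f(z')|\le\|z-z'\|_\infty^s$.

**Theorem 4.4.** *Suppose that Assumption 3.2 holds, and put $k=\varepsilon^{-d/s}$. For $p\in[1,2]$, $\varepsilon\le\varepsilon_0$, $R\ge1$ and $M\ge CL^4$, the sample size $n^*$ is within a factor $CL^C$ of*

$$\min\Big\{\frac{k}{\varepsilon^2\sqrt W},\ \frac{k}{\varepsilon^4W}\Big\}+\frac{\sqrt k}{\varepsilon^2}.$$

The proof is given in Appendix A.5. Smoothness lets the test learn the conditional means from neighbouring cells, so two observations per cell suffice in place of four. The density bounds also rule out heavy masks.

**Conclusion.** A CI test can be valid while keeping only a few counters, and evaluating embeddings at random locations is an optimal use of memory, up to logarithmic factors. Without assumptions on the conditional laws, the sample size eventually improves only with the eighth or sixth root of the memory. We have not determined the logarithmic factors, the tradeoff in total variation for growing alphabets of $X$ and $Y$, or the continuous tradeoff for $s>1$.

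# Supplementary Material

## A Proofs

### A.1 Proof of Proposition 3.5

Either condition forces $n$ to exceed a large constant. We may therefore ignore early stopping, at a cost of $0.02$ in probability. Within a run, different pairs of a stratum and an epoch are then independent.

Consider a run with $T=n_0$, and let $\mu$ be the expected sum of its votes. Every vote has nonnegative mean. The variance of the sum and the mean of $K$ are both at most $q\bar k$. By the inequalities of Chebyshev and Markov, rule (i) rejects with probability at least $0.98$ if

$$\mu\ge C\sqrt{\ell\, q\bar k}. \tag{1}$$

**Rare strata.** Take $T_0=T=n_0$, so that every selected stratum that occurs is admitted. Proposition 3.3, the bound $\gamma^2\ge\gamma^4$ and Hölder's inequality give

$$\mu\ge cq\sum_{z:\,n_0w_z<1}\big(n_0w_z\gamma(z)\big)^4\ge cq\,(n\sigma)^4/k^3 .$$

Moreover $\sqrt{\bar k/q}=\bar k/\sqrt{\min(J,\bar k)}\le\bar n/\sqrt{\min(J,\bar n)}$. So the first condition implies (1).

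**Frequent strata.** Group them according to the power of two $T_0\le n_0$ with $1/T_0\le w_z<2/T_0$. There are at most $\ell$ groups, so some group $\mathcal G$ satisfies

$$\sum_{z\in\mathcal G}\int\Delta(z,t)^2\,d\Gamma(t)\ge\frac{T_0\,\omega}{2\ell}. \tag{2}$$

We use the runs with this $T_0$. Put $J'=\min(J,k)$, so that $q\ge J'/k$. In each epoch, a stratum of $\mathcal G$ is admitted with probability at least $q/2$. Conditioning on admission can only increase its number of observations stochastically.

Let $C_1$ be a large constant and write $u=\Delta(z,t)^2$. Call $(z,t)$ *weak* if $u<C_1\ell T_0/n_0$.

Suppose that weak pairs contribute at least half of the left side of (2). For these pairs, $\min(1,n_0w_zu)\ge n_0u/(C_1\ell T_0)$. By Proposition 3.3, the run with $T=n_0$ has $\mu\ge cqn\omega/\ell^2$. Since $\sqrt{\bar k/q}\le k/\sqrt{J'}$, the second condition implies (1).

Otherwise, sort the other pairs by the power of two $T\in[T_0,n_0]$ for which

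$$C_1\ell T_0/T\le u<2C_1\ell T_0/T. \tag{3}$$

One value of $T$ contributes at least $T_0\omega/(4\ell^2)$ to (2). For this value,

$$\sum_{z\in\mathcal G}\Gamma\{t:\text{(3) holds}\}\ge c\,\omega T/\ell^3 .$$

In the run $(T_0,T)$, consider an admitted stratum of $\mathcal G$ whose location satisfies (3). With probability at least $1/2$ it has at least $T/(2T_0)$ observations, and then $mu\ge C_1\ell/14$. For $C_1$ large, $|\mathbb E[G\mid m]|=m\sqrt u/2$ is at least twice the threshold of rule (ii). By Hoeffding's inequality, the rule then rejects with probability at least $1/2$.

These events are independent over strata and over the $n_0/T$ epochs. Their probabilities sum to at least

$$cqn\omega/\ell^3\ge c\,n\omega J'/(k\ell^3).$$

Under the second condition this exceeds $4$, so one of them occurs with probability at least $0.98$. ∎

### A.2 Proof of Proposition 4.2

**Reduction.** Let $g''=g'-\mathbb E[g'\mid A_1]-\mathbb E[g'\mid B_1]+\mathbb Eg'$ be the orthogonal projection of $g'$ onto the degenerate functions. Then $\|g-g''\|_2\le\|g-g'\|_2$ and $|g''|\le7\tau(\mathbf 1_{\mathcal A\times\mathcal B}+\sqrt\delta)$. The sum of the centred independent terms $(g-g'')(A_j,B_j)$ has norm at most $\sqrt m\|g-g'\|_2$. It remains to prove the bound $C\sqrt{\delta H}$ for a degenerate $g$ with $|g|\le\mathbf 1_{\mathcal A\times\mathcal B}+\sqrt\delta$.

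**An orthogonal decomposition.** Since the level sets of $\Pi$ are rectangles, $A$ and $B$ are independent given $\Pi$. Let $Q_j$ be the law of $A_j$ given $(\Pi,A_{<j})$, and $Q_j'$ the law of $B_j$ given $(\Pi,B_{>j})$. Given $(\Pi,A_{<j},B_{>j})$, the pair $(A_j,B_j)$ has law $Q_j\otimes Q_j'$.

Write $g_j=g(A_j,B_j)$ and $Q_jg=\int g(a,B_j)\,Q_j(da)$, and define $Q_j'g$ and $Q_jQ_j'g$ in the same way. Set

$$\tilde g_j=g_j-Q_jg-Q'_jg+Q_jQ'_jg .$$

Then $\mathbb E[\tilde g_j\mid\Pi,A_{<j},B]=0$ and $\mathbb E[\tilde g_j\mid\Pi,A,B_{>j}]=0$. For $i<j$, both $g_i$ and $\tilde g_i$ are functions of $(\Pi,A_{<j},B)$. For $i>j$, both are functions of $(\Pi,A,B_{>j})$. Also $\mathbb Eg_ig_j=0$ for $i\ne j$. Hence the variables $g_j-\tilde g_j$ are pairwise orthogonal. As $\mathbb E[\tilde g_j\mid\Pi]=0$,

$$\Big\|\mathbb E\Big[\sum_jg_j\,\Big|\,\Pi\Big]\Big\|_2^2\le\sum_j\|g_j-\tilde g_j\|_2^2\le\sum_j\big(\|Q_jg\|_2^2+\|Q'_jg\|_2^2\big). \tag{4}$$

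The last step uses the identity $\|g_j-\tilde g_j\|_2^2=\|Q_jg\|_2^2+\|Q'_jg\|_2^2-\|Q_jQ'_jg\|_2^2$.

Let $\kappa_j$ and $\kappa'_j$ be the Kullback–Leibler divergences of $Q_j$ and $Q_j'$ from the laws of $A_j$ and $B_j$. By the chain rule, $\sum_j\mathbb E\kappa_j=I(A;\Pi)\le H$, and likewise $\sum_j\mathbb E\kappa_j'\le H$. By (4) and symmetry, it suffices to prove

$$\|Q_jg\|_2^2\le C\delta\,\mathbb E(\kappa_j+\kappa_j'). \tag{5}$$

**One coordinate.** Drop the index $j$, and put $a=Q(\mathcal A)$ and $b=Q'(\mathcal B)$. By degeneracy, $Qg$ is the integral of $g$ against $Q-P_A$. Split $g$ into a part bounded by $\mathbf 1_{\mathcal A\times\mathcal B}$ and a part bounded by $\sqrt\delta$. Pinsker's inequality gives

$$\|Qg\|_2^2\le4\delta\,\mathbb E\kappa+2\,\mathbb E\big[b\min\{2\kappa,(a+\delta)^2\}\big]. \tag{6}$$

By data processing and the usual bound for Bernoulli laws, $\kappa\ge(a-\delta)^2/(2\max(a,\delta))$. Consequently

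$$(a-\delta)_+\le2\sqrt{2\delta\kappa}+2\kappa,\qquad (a-\delta)_-\le\min(\delta,\sqrt{2\delta\kappa}), \tag{7}$$

and $a\le8\kappa$ whenever $a>2\delta$. The same holds for $b$ and $\kappa'$. The expression in brackets in (6) is therefore at most:

- $4\delta\kappa$, if $b\le2\delta$;
- $72\delta\kappa'$, if $b>2\delta$ and $a\le2\delta$;
- $9(a-\delta)_+(b-\delta)_+$, if both exceed $2\delta$.

To control the last case, note that $\mathbb Ea=\mathbb Eb=\delta$ and $\mathbb E[ab]=\mathbb P(A_j\in\mathcal A,B_j\in\mathcal B)=\delta^2$. Thus $\mathbb E[(a-\delta)(b-\delta)]=0$, and

$$\mathbb E[(a-\delta)_+(b-\delta)_+]\le\mathbb E[(a-\delta)_+(b-\delta)_-]+\mathbb E[(a-\delta)_-(b-\delta)_+].$$

By (7), $(a-\delta)_+(b-\delta)_-\le4\delta\sqrt{\kappa\kappa'}+2\delta\kappa\le4\delta(\kappa+\kappa')$. The other product satisfies the same bound. This proves (5). ∎

### A.3 Proof of Proposition 4.3

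**Moving the difference to the masks.** Let $\pi_\lambda=(1-\lambda)\pi_0+\lambda\pi_1$ and $\rho_\lambda=\pi_\lambda(\{\nu_*\})\ge\rho$. Let $\nu_j$ and $\mathcal D_j$ be the intensity and the process of stratum $j$. The function $\mathcal L_\nu^{[0,1]}$ is the likelihood ratio of a process with intensity $\nu$ to one with intensity $\nu_*$. Differentiating the product prior gives

$$\frac{d}{d\lambda}\mathbb E_{\pi_\lambda}F=\sum_j\int\mathbb E_{\pi_\lambda}[F\mid\nu_j=\nu]\,d(\pi_1-\pi_0)(\nu)=\frac1{\rho_\lambda}\mathbb E_{\pi_\lambda}\Big[F\sum_{j:\,\nu_j=\nu_*}h_{[0,1]}(\mathcal D_j)\Big]. \tag{8}$$

Condition on the seed, on all intensities, and on the processes of all strata that do not appear in the last sum. Let $m$ be the number of masked strata. Their processes are i.i.d., with independent restrictions to disjoint intervals.

Likelihood ratios have mean one and multiply over disjoint intervals. Hence $h_I$ is centred, and

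$$g_I=\int(\mathcal L_\nu^{I^-}-1)(\mathcal L_\nu^{I^+}-1)\,d(\pi_1-\pi_0)(\nu) \tag{9}$$

is degenerate as a function of the two halves. Summing over dyadic intervals gives

$$h_{[0,1]}=\sum_{b_*<b\le1}\ \sum_{|I|=b}g_I+\sum_{|I|=b_*}h_I .$$

By independence and the Cauchy–Schwarz inequality, the last sum contributes at most $\sqrt{m/b_*}\,\|h_{[0,b_*]}\|_2$ to the expectation in (8).

**One scale.** Fix $b$, and let $S_I=\sum_{j:\,\nu_j=\nu_*}g_I(\mathcal D_j)$ for $|I|=b$. Add to the state of the test the number of points read in the current pass, capped at $n$. Let $\Pi$ list these states at the endpoints of all dyadic intervals of length $b$, in every pass. Then $F$ is a function of $\Pi$.

A consistent list occurs exactly when the data in each interval turn each of its listed entry states into the listed exit state. So the level sets of $\Pi$ are products over the intervals, and the intervals are independent given $\Pi$. For $I\ne I'$, it follows that

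$$\mathbb E\big[\mathbb E[S_I\mid\Pi]\,\mathbb E[S_{I'}\mid\Pi]\big]=\mathbb E[S_IS_{I'}]=0 .$$

Therefore

$$\Big|\mathbb E\Big[F\sum_{|I|=b}S_I\Big]\Big|\le\Big(\sum_{|I|=b}\|\mathbb E[S_I\mid\Pi]\|_2^2\Big)^{1/2}. \tag{10}$$

Let $\Pi_I$ list the states at the start, the middle and the end of $I$, in every pass. It takes at most $2^{3W'}$ values. Together with the data outside $I$, it determines $\Pi$. For fixed outside data, its level sets are rectangles in the data of $I^-$ and $I^+$.

Apply Proposition 4.2 conditionally on the outside data. The variables $A_j,B_j$ are the restrictions of the $j$th masked process to $I^-$ and $I^+$, and $\mathcal A,\mathcal B$ are the sets of nonempty configurations. With Jensen's inequality, we obtain

$$\|\mathbb E[S_I\mid\Pi]\|_2\le C\tau_b\sqrt{\delta_bW'}+\sqrt m\,e_b .$$

Insert this into (10), which has $1/b$ terms, and sum over $b$. Remove the conditioning using $\mathbb E\sqrt m\le\sqrt{k\rho_\lambda}$. Integrating (8) over $\lambda\in[0,1]$ completes the proof. ∎

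### A.4 Proof of Theorem 4.1

**Upper bound.** Take $n=\lceil CL^5(N_W+N_\infty)\rceil$, so that $\ell=O(L)$. Use $R'=\min(R,k)$ passes, $J=cR'M/L^3$ and $\alpha=0.1$. The test fits in $M$ bits, and either $J\ge cW/L^3$ or $J\ge k$. Its level follows from Proposition 3.4.

Suppose that $D_p\ge\varepsilon$. If the rare strata contribute at least half of $D_p^p$, then $\sigma\ge\varepsilon^p/2$, because $\gamma\ge\gamma^p$. Otherwise $\omega\ge\varepsilon^2/4$ by Hölder's inequality. By Proposition 3.5, it suffices to have

$$(n\varepsilon^p)^4\ge C\ell k^3\max\big(\sqrt{\bar n},\ \bar n/\sqrt J\big),\qquad n\varepsilon^2\ge C\ell^3\max\big(\sqrt k,\ k/\sqrt J\big).$$

Bounding $\bar n$ by $k$ or by $n$ gives the two entries of each minimum in $N_W$ and $N_\infty$. So both inequalities hold.

**Lower bound: common setup.** Suppose that a test with $n$ observations exists. Since $N_W+N_\infty\le4k/\varepsilon^2$, we may assume $n\le k/\varepsilon^2$, and then $W'\le CW$.

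We take $X=x_u$ and $Y=y_v$ for signs $u,v$, with the points of Assumption 3.2. Then $\gamma(z)=c_0|\operatorname{Cov}(u,v\mid z)|$. For bounded $k$ the claim is $n\ge c/\varepsilon^2$. This is the classical cost of distinguishing independent uniform signs from signs with correlation $\varepsilon/c_0$. We assume from now on that $k$ is large.

In both instances below, the total intensity is at least $10n$. So there are at least $n$ points with probability at least $0.99$. If we continue the processes beyond time $1$, then given the intensities, the first $n$ points are i.i.d. from the normalized total intensity. This law will always satisfy $H_0$ under $\pi_0$. Under $\pi_1$, it will satisfy $D_p\ge\varepsilon$ with probability at least $0.9$. Hence

$$\mathbb E_{\pi_1}F-\mathbb E_{\pi_0}F\ge1/2. \tag{11}$$

**First instance: rare strata behind masks.** Let $\Omega=\{\pm1\}^2$, and let $\nu_*$ be the uniform probability. Reserve one stratum with intensity $10n\nu_*$, and write $k$ for the number of remaining strata. Set

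$$\rho=\min(1/2,n/k),\qquad x=C_1n\varepsilon^p/k .$$

If $x>1/2$, then $n\ge ck/\varepsilon^p$, and $k/\varepsilon^p$ dominates both minima in the theorem. So assume $x\le1/2$.

Each stratum is masked with probability $\rho$. Otherwise its intensity is $x\,r_\theta\,\nu_*$, where

$$r_\theta(u,v)=1+\tfrac12(u\cos\theta+v\sin\theta).$$

Under $\pi_0$, the angle $\theta$ is uniform on $\{0,\pi/2,\pi,3\pi/2\}$, and $u,v$ are independent. Under $\pi_1$, these angles are shifted by $\pi/4$, and $|\operatorname{Cov}(u,v)|=1/8$.

With probability at least $0.9$, at most $20n$ strata are masked and at least $k/4$ are not. For $\varepsilon\le1/C_1$ the total intensity is then at most $31n$. Under $\pi_1$ this gives

$$D_p^p\ge(c_0/8)^p\,\frac{kx}{124n}\ge\varepsilon^p$$

for $C_1$ large.

Let $I$ have length $b$ and contain $N$ points. Then

$$h_I=(1-\rho)\,e^{b(1-x)}x^N\Big(\mathbb E_1\prod_{i\le N}r_\theta(u_i,v_i)-\mathbb E_0\prod_{i\le N}r_\theta(u_i,v_i)\Big),$$

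where $\mathbb E_0,\mathbb E_1$ average over the two sets of angles. The product is a trigonometric polynomial of degree at most $N$. For $N\le3$, both averages equal its constant term. As $0\le r_\theta\le2$,

$$|h_I|\le Cx^4\mathbf 1\{N\ge4\},\qquad\|h_I\|_2\le Cx^4b^2 .$$

If $I^+$ is empty, then $g_I=(e^{b(1-x)/2}-1)h_{I^-}$, whose modulus is at most $Cbx^4$. The same bound holds if $I^-$ is empty. Since $b/3\le\delta_b\le b$, Proposition 4.3 applies with $\tau_b=Cx^4$ and $e_b=0$.

Use it once with $b_*=2^{-\lceil\log_2k\rceil}$ and once with $b_*=1$. By (11),

$$\tfrac12\le Cx^4\min\big\{L\sqrt W/\rho,\ \sqrt{k/\rho}\big\}.$$

Since $\rho\ge\min(n,k)/(2k)$, this gives

$$(n\varepsilon^p)^4\ge\frac{c\,k^3\min(n,k)}{L\sqrt W}\qquad\text{and}\qquad(n\varepsilon^p)^4\ge c\,k^3\sqrt{\min(n,k)} .$$

Solving for $n$ in the two cases $n\ge k$ and $n<k$ yields

$$n\ge\frac{c}{L^{1/3}}\min\Big\{\frac{k}{\varepsilon^pW^{1/8}},\frac{k}{\varepsilon^{4p/3}W^{1/6}}\Big\},\qquad n\ge c\min\Big\{\frac{k^{7/8}}{\varepsilon^p},\frac{k^{6/7}}{\varepsilon^{8p/7}}\Big\}. \tag{12}$$

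**Second instance: weak dependence in many strata.** This is a version of the construction of Paninski (2008). For later use, a mark is a triple $(u,v,\zeta)$ with $\zeta\in[0,1]^d$, and $\chi$ is a fixed function with values in $[0,1]$ and positive integral. For the present theorem, take $\chi=1$ and discard $\zeta$.

Let $\nu_*$ be the uniform measure of mass $x=10n/k$. Put $a=C_1\varepsilon\le1/2$ and $\nu_\pm=(1\pm a\chi(\zeta)uv)\nu_*$. The prior $\pi_0$ is concentrated on $\nu_*$. The prior $\pi_1$ gives probabilities $1/2,1/4,1/4$ to $\nu_*,\nu_+,\nu_-$. With probability at least $0.9$ it perturbs at least $k/4$ strata, and then $D_p\ge D_1\ge\varepsilon$ for $C_1$ large.

We may assume $a^2x\le1$, since otherwise $n\ge ck/\varepsilon^2$. For $|I|=b$, the Poisson exponential formula gives

$$\|h_I\|_2^2=\tfrac14\Big(\cosh\big(xba^2\textstyle\int\chi^2\big)-1\Big)\le(xba^2)^2 .$$

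Proposition 4.3 with $b_*=1$, together with (11), gives

$$n\ge c\sqrt k/\varepsilon^2. \tag{13}$$

We now show that, if $2a^2L^2\le1$,

$$n\ge cL^{-6}\min\Big\{\frac{k}{\varepsilon^2\sqrt W},\frac{k}{\varepsilon^4W}\Big\}. \tag{14}$$

This is immediate if $2a^2L^2x>1$. So we may assume $a^2L^2(1+x)\le1$.

Fix $I$ of length $b$ and put $y=xb$. On one half of $I$, let $N$ be the number of points and $\Sigma$ the sum of their values $\chi(\zeta)uv$. The logarithms of the two likelihood ratios on this half are $\pm a\Sigma+O(a^2N)$. Let $C_2$ be a large constant. By Bernstein's inequality, outside an event of probability at most $4e^{-C_2L}$, both halves satisfy

$$N\le C(y+L),\qquad|\Sigma|\le C\sqrt{L(y+L)} .$$

Each of the likelihood ratios is then within $CaL\sqrt{1+y}$ of one. It equals one if its half is empty.

Let $g_I'$ equal $g_I$ outside the exceptional event, and zero on it. By (9), we can take $\tau_b=Ca^2L^2(1+y)$. The likelihood ratios have fourth moments at most $e^{7a^2y}\le e^7$, and the halves are independent. So $\|g_I\|_4$ is bounded by an absolute constant, and we can take $e_b$ to be an absolute constant times $e^{-C_2L/4}$. Finally $\delta_b\le\min(1,y)$, so that

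$$\tau_b^2\,\delta_b/b\le Ca^4L^4\,x(1+x).$$

Apply Proposition 4.3 with $b_*=2^{-\lceil\log_2k\rceil}$. For $C_2$ large, the terms containing $e_b$ sum to at most $0.1$. The last term is at most $2xa^2$. Hence (11) gives

$$\tfrac12\le CL^3\varepsilon^2\sqrt{Wx(1+x)}+0.1,$$

which proves (14).

**Combining the bounds.** Inequalities (12) and (13) cover all terms of the theorem except $k/(\varepsilon^2\sqrt W)$. If $W\le\varepsilon^{-4}$ and $2a^2L^2\le1$, this term is covered by (14). If $W>\varepsilon^{-4}$, it is smaller than both entries of the minimum in $N_W$. If $2a^2L^2>1$, it is at most $1/\varepsilon\le CL$ times that minimum. ∎

### A.5 Proof of Theorem 4.4

**Lower bound.** Partition the cube into cells of side $h$, with $2a\le h^s\le Ca$. Their number is of order $k$. Use the second instance of Appendix A.4, with $\zeta$ the rescaled position of $Z$ in its cell. Take $\chi(\zeta)$ to be twice the distance from $\zeta$ to the boundary of the unit cube.

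Then $Z$ is uniform, and the conditional means of $u$ and $v$ vanish. The conditional mean of $uv$ has increments at most $2a\min(1,\|z-z'\|_\infty/h)\le\|z-z'\|_\infty^s$. So all these laws belong to the model. For small $\varepsilon$ we have $2a^2L^2\le1$, and (13) and (14) give the lower bound.

**Binning.** Use dyadic cells of side $h$, and put $\eta=h^s$. Let $\bar\Delta(j,t)$ be the covariance of $\varphi_t(X)$ and $\psi_t(Y)$ given that $Z$ lies in cell $j$. It is the average of $\Delta(\cdot,t)$ over the cell, plus a covariance of conditional means of modulus at most $\eta^2$. The function $\Delta(\cdot,t)$ has Hölder constant at most $3$. It follows that:

- under $H_0$, $|\bar\Delta|\le\eta^2$;
- if $D_p\ge\varepsilon$ and $\eta\le\varepsilon/8$, the binned law has $D_2\ge\varepsilon-4\eta\ge\varepsilon/2$.

We use $\min(R,k)$ passes, and set

$$J=\min\big\{cW/L^3,\ k,\ \sqrt k/\varepsilon^2\big\}.$$

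It suffices to find a test with $CL^C\big(\min\{k/(\varepsilon^2\sqrt J),k/(\varepsilon^4J)\}+\sqrt k/\varepsilon^2\big)$ observations. Let $C_3$ be a large constant, chosen in the second case below.

**Case $J\le C_3\varepsilon^{-4}$.** Take $\eta\asymp\varepsilon/L^2$, which gives $k'\le CL^Ck$ cells. Apply the test of Section 3 to the binned data, with $\alpha=0.05$ and $n=\lceil CL^3k'/(\varepsilon^2\sqrt J)\rceil$. By the lower density bound, all cells are frequent. Proposition 3.5 gives the required power.

For the level, condition as in Proposition 3.4 and consider one run. Compare the law of each score with the symmetric law having the same probability of being zero. Their $\chi^2$ divergence is

$$\frac{\bar\Delta^2}{4\,\mathbb P(\xi\ne0)}\le2\eta^4 .$$

In an epoch, cell $j$ is admitted with probability at most $q\min(1,T_0w_j)\le CJ/k'$. It produces at most as many scores as it has observations after the first one. So the expected number of scores in the run is at most $CJn/k'$.

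By the inequalities of Pinsker and Jensen, the rejection probability of the run exceeds its value for symmetric scores by at most $C\eta^2\sqrt{Jn/k'}$. Summing over the runs, the level is at most

$$0.05+CL^2\eta^2\sqrt{Jn/k'}\le0.05+CL^{-1/2}.$$

This is at most $0.1$ for small $\varepsilon$.

**Case $J>C_3\varepsilon^{-4}$.** Take $\eta\in(\varepsilon/16,\varepsilon/8]$, which gives of order $k$ cells. Put $n_1=C_3k/(\varepsilon^4J)$, so that $J\le n_1\le k$. Give each cell $j$ a location $t_j\sim\Gamma$ and a random pass. Select it with probability $q=J/n_1$.

In a first time window of length $n_1$, store the bits of the first two observations of each selected cell. The expected number of stored cells is at most $J$, so they fit in memory as in Section 3.3. Let $I_j$ indicate that cell $j$ is selected and has two observations. These indicators are independent, and

$$\mathbb EI_j\asymp q\,(n_1/k)^2=K_0/k,\qquad\text{where }K_0=C_3\varepsilon^{-4}.$$

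The implied constants do not depend on $C_3$.

Next, read $CL\sqrt k/\varepsilon$ further observations. Use a coarser dyadic grid of side $h_0$, with $h_0^s\asymp c_1\sqrt\varepsilon$ for a small constant $c_1$. It has $O(\sqrt k)$ cells. For each stored cell $j$, average the bits generated at location $t_j$ by the new observations in its coarse cell. Round these averages to $O(L)$ bits, and call them $\hat U_j,\hat V_j$.

By the Hölder condition, Chernoff bounds and a union bound, the following holds with probability at least $0.99$. All these averages are within $C_4c_1\sqrt\varepsilon$ of the means of $U$ and $V$ in cell $j$, where $C_4$ does not depend on $c_1$.

Accumulate over the passes the statistic

$$\Theta=\sum_jI_j\prod_{i=1}^2(U_{ji}-\hat U_j)(V_{ji}-\hat V_j).$$

Condition on the indicators, the locations and the averages, on the event just described. The summands are independent and bounded by one. So the variance of $\Theta$ is at most $\sum_jI_j$, and its mean is

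$$\sum_jI_j\big(\bar\Delta(j,t_j)/4+e_j\big)^2,\qquad\text{with }|e_j|\le C_4^2c_1^2\varepsilon .$$

With probability at least $0.99$ we have $\sum_jI_j\le CK_0$. Under $H_0$, the conditional mean is then at most $C(c_1^4+\varepsilon^2)K_0\varepsilon^2$.

Under the alternative, $\sum_jI_j\bar\Delta(j,t_j)^2$ is a sum of independent variables in $[0,1]$ whose mean is at least $cK_0\varepsilon^2$. For $C_3$ large, it exceeds half its mean with probability at least $0.99$. Since $(\bar\Delta/4+e)^2\ge\bar\Delta^2/32-e^2$, the conditional mean of $\Theta$ is then at least $(c_2-Cc_1^4)K_0\varepsilon^2$. Here $c_2>0$ and $C$ depend on neither $c_1$ nor $C_3$.

Choose $c_1$ small, and reject when $\Theta>c_2K_0\varepsilon^2/2$. The conditional standard deviation is at most $C\sqrt{K_0}=CK_0\varepsilon^2/\sqrt{C_3}$. For $C_3$ large and $\varepsilon$ small, Chebyshev's inequality shows that both error probabilities are at most $0.1$. The test uses $O(n_1+L\sqrt k/\varepsilon)$ observations, as required. ∎
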